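\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inner}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Learning Equilibria from Data:\\ A Short Proof of Fast High-Probability Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

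\begin{document}
\maketitle

\begin{abstract}
Equilibria of multi-player games solve variational inequalities (VIs), whose operators are often seen only through samples.
Zhao, Chavdarova and Jordan gave a fast high-probability rate for learning such equilibria with a stable algorithm when the game is strongly monotone.
Their proof checks a Bernstein condition and then invokes an excess risk theorem that rests on a multiscale moment inequality.
This note gives a short, self-contained proof that needs neither.
It combines a fixed-point count, adapted from Nguyen-Cung and Nguyen, with an elementary inequality that lets \emph{nonnegativity} of the gap replace the Bernstein condition.
The resulting bound is also stronger: it has no $\log n$ factor and no additive $1/n$ term.
\end{abstract}

\section{Introduction}

A \emph{variational inequality} with domain $\cZ\subset\R^d$ and operator $F\colon\cZ\to\R^d$ asks for a point $z^\star\in\cZ$ with
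\begin{equation}\label{eq:vi}\tag{VI}
\inner{F(z^\star)}{z-z^\star}\ge 0\qquad\text{for all } z\in\cZ.
\end{equation}
If $k$ players each minimize a cost that is convex in their own strategy, and $F$ stacks their gradients, then the solutions of \eqref{eq:vi} are the Nash equilibria \citep{fp03}.
A learner with $n$ noisy samples of $F$ can solve the empirical problem, and would like to know how far its answer is from a true equilibrium.

\citet{zcj24} study this question through algorithmic stability.
They measure error by a \emph{weak gap} $W$, which dominates the total amount the players can gain by deviating.
Their main result for games (their Theorem~4.2) concerns a $\gamma$-stable algorithm $A$ whose empirical weak gap is at most $\epsilon$.
It states that, with probability at least $1-\delta$ over the dataset $X$,
\begin{equation}\label{eq:target}
W(A(X))\le 2\epsilon+O\Big(\Big(G\gamma\log n+\frac{G^2}{n}\Big)\log\frac1\delta\Big),
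\qquad G:=DL+K\sum_{i=1}^k\frac{L_i}{\mu_i}.
\end{equation}
The constants in $G$ are defined in Section~\ref{sec:prelim}.
As in \citet{kz21}, from which the bound is derived, the logarithms in \eqref{eq:target} are read as being at least $1$.

The existing proof has three layers.
First, $W$ is written as the mean of a Lipschitz loss, and a Bernstein condition is checked for that loss.
Second, the excess risk theorem of \citet{kz21} is applied; its proof uses Bernstein's moment inequality and a self-bounding estimate of the expected risk.
Third, that theorem depends on the moment inequality of \citet{bkz20}, which is proved by telescoping over $\log n$ dyadic scales, with the Marcinkiewicz--Zygmund and bounded differences inequalities applied at every scale.

In this note, we prove from the same hypotheses that
\[
W(A(X))\le 2\epsilon+O\Big(G\gamma\log\frac2\delta\Big),
\]
which implies \eqref{eq:target}.
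We use only two facts about the game: the loss is Lipschitz, and $W\ge0$.
The rest of the proof consists of one counting argument, one induction on $n$, and one application of McDiarmid's inequality.
It has no Bernstein condition, no decomposition into scales and no $L_p$ estimates.

The in-expectation bound for games \citep[Theorem~4.1]{zcj24} is recovered along the way.
Their Theorems~3.1 and~3.2 claim fast rates for the ordinary gap function.
Those two statements do not hold as written, and Appendix~\ref{app:gap} gives a counterexample and a corrected bound.

\paragraph{Related works.}
Tail bounds under uniform stability go back to \citet{be02}, and were sharpened by \citet{fv19} and \citet{bkz20}.
\citet{kz21} obtained fast rates under a Bernstein condition, and \citet{zhang21}, \citet{fo21} and \citet{ll22} treated min-max problems.

The closest work to ours in technique is that of \citet{nn26a}, who removed the $\log n$ from the moment inequality.
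They bound the expectation of a product on the Boolean cube by counting fixed points of a random map.
They then pass to general distributions by symmetrizing with a second sample and estimating the centering error this creates.
The fixed-point count in Lemma~\ref{lem:product}, the idea of choosing between two samples, and the Cauchy--Schwarz step \eqref{eq:cs} are theirs.
Our change is to let the two samples play different roles, so that the count applies directly to any distribution and no transfer step is needed.
\citet{nn26b} prove a Hilbert space version by a weak type estimate and interpolation, and deduce a log-free form of the Klochkov--Zhivotovskiy theorem, still under a Bernstein condition.

Our centering of the loss follows \citet{bkz20} and \citet{kz21}.
The Lipschitz bound for best responses is the argument of \citet{ljj20}, as used by \citet{zcj24}.
We are not aware of an earlier source for Lemma~\ref{lem:compare}, or for the fact that the Bernstein condition can be dropped (Theorem~\ref{thm:general}).

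\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and all maps are assumed measurable.

\subsection{Games and the weak gap}

The domain $\cZ=\cZ_1\times\dots\times\cZ_k$ is a product of compact convex sets and has diameter $D$.
Player $i$ has cost $f_i$, and the $i$th block of $F$ is $F_i=\nabla_{z_i}f_i$.

\begin{assumption}[Smooth strongly monotone game]\label{as:game}
For some $\mu>0$, we have $\inner{F(z)-F(z')}{z-z'}\ge\mu\norm{z-z'}^2$ on $\cZ$.
Each $F_i$ is $L_i$-Lipschitz, and is $\mu_i$-strongly monotone in $z_i$ when the other strategies $z_{-i}$ are fixed, where $\mu_i\ge\mu$.
\end{assumption}

\noindent
We discard players who have only one strategy, so that $L_i\ge\mu_i$.
The \emph{best response} $w^*$ and the \emph{weak gap} $W$ are
\[
w^*(z)_i=\operatorname*{arg\,min}_{u\in\cZ_i}f_i(u,z_{-i}),\qquad W(z)=\inner{F(z)}{z-w^*(z)}.
\]
By convexity, $W(z)$ is at least the \emph{potential gap} $\sum_i\big(f_i(z)-\min_{u\in\cZ_i}f_i(u,z_{-i})\big)$.

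\subsection{Samples and stability}

The dataset $X=(X_1,\dots,X_n)$ consists of independent draws from a distribution $\cD$ on $\cX$.
We write $\E_x$ for the average over a fresh point $x\sim\cD$.
Each point $x$ supplies an operator $\Xi(\cdot,x)$.

\begin{assumption}[Sampled operators]\label{as:samples}
Each $\Xi(\cdot,x)$ is $L$-Lipschitz, $\norm{\Xi(z,x)}\le K$, and $\E_x\Xi(z,x)=F(z)$.
\end{assumption}

\noindent
This is how $K$ is used in the proofs of \citet{zcj24}, although their displayed assumption squares the norm.
We do not need their assumption that $F$ has a zero in $\cZ$.
Following them, we set
\[
\hat F_X(z)=\frac1n\sum_{j=1}^n\Xi(z,X_j),\qquad \hat W_X(z)=\langle\hat F_X(z),\,z-w^*(z)\rangle,
\]
where $w^*$ is still the best response in the true game.

\begin{definition}[Stability]
A scalar- or vector-valued map on $\cX^n$ is \emph{$b$-stable} if changing one entry of its input moves its value by at most $b$.
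\end{definition}

\begin{fact}[\citealp{mcd89}]\label{fact:mcd}
If $f\colon\cX^n\to\R$ is $b$-stable, then $\Pr(|f(X)-\E f(X)|>t)\le2e^{-2t^2/(nb^2)}$ for all $t>0$.
\end{fact}

\noindent
We will also use the elementary inequality
\begin{equation}\label{eq:log}
e^{u-u^2}\le 1+u\qquad(|u|\le\tfrac12).
\end{equation}

\section{Fast Risk Bounds for Stable Losses}\label{sec:general}

A generalization bound normally contains a sampling error of order $n^{-1/2}$, and the job of a Bernstein condition is to shrink it.
Here the hypotheses already do that job.
If the risk is nonnegative and the training error is at most $\epsilon$, then their difference never falls below $-\epsilon$.
This limits the lower tail of the sampling error, which turns out to be enough to limit the upper tail of the risk.

\begin{theorem}\label{thm:general}
Let $\ell\colon\cX^n\times\cX\to\R$ be bounded, with $\ell(\cdot,x)$ being $\beta$-stable for every $x$.
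Put $R(X)=\E_x\ell(X,x)$ and $\hat R(X)=\frac1n\sum_j\ell(X,X_j)$.
If $R(X)\ge0$ and $\hat R(X)\le\epsilon$ almost surely, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(X)\le2\epsilon+2304\,\beta\log\tfrac2\delta .
\]
\end{theorem}

The loss itself may take either sign.
The proof uses two lemmas.
A product of independent factors of mean one has mean one, and the first lemma says that stable dependence on the dataset costs at most a factor of two.
It adapts \citet[Lemma~3]{nn26a}.

\begin{lemma}[Product bound]\label{lem:product}
Let $\psi\colon\cX^n\times\cX\to[-\frac14,\frac14]$.
Suppose that $\E_x\psi(X,x)=0$ for every $X$, and that $\psi(\cdot,x)$ is $\frac1{24n}$-stable for every $x$.
Then
\[
\E\prod_{j=1}^n\big(1+\psi(X,X_j)\big)\le2 .
\]
\end{lemma}

\begin{proof}
Draw $Y,Y'\sim\cD^n$ and $U_1,\dots,U_n$ uniform on $[0,1]$, all independently.
For $S\subseteq\{1,\dots,n\}$, let $X^S$ be the dataset that agrees with $Y$ on $S$ and with $Y'$ off $S$, and put
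\[
p_j(S)=\tfrac12+\psi(X^S,Y_j)\in[\tfrac14,\tfrac34].
\]
Call $S$ \emph{fixed} if $S=\{j:U_j\le p_j(S)\}$, and let $N$ be the number of fixed sets.

Given $Y$ and $Y'$, the set $S$ is fixed with probability $\prod_{j\in S}p_j(S)\prod_{j\notin S}(1-p_j(S))$.
The first product is a function of $X^S$, which has law $\cD^n$.
The points $Y_j$ with $j\notin S$ are independent of $X^S$ and of each other, so averaging over them turns each factor of the second product into $\frac12$.
Therefore
\[
\E N=\sum_S\E\Big[\prod_{j\in S}\big(\tfrac12+\psi(X,X_j)\big)\prod_{j\notin S}\tfrac12\Big]=\E\prod_{j=1}^n\big(1+\psi(X,X_j)\big).
\]

Now condition on $Y$, $Y'$ and the event that $S$ is fixed.
The $U_j$ remain independent, and each is uniform on an interval of length at least $\frac14$.
For a set $T$ with $|S\triangle T|=m\ge1$ to be fixed as well, $U_j$ must lie between $p_j(S)$ and $p_j(T)$ for every $j\in S\triangle T$.
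By stability these two numbers differ by at most $\frac m{24n}$, so $T$ is fixed with conditional probability at most $(\frac m{6n})^m$.
There are $\binom nm\le(\frac{en}m)^m$ such sets $T$.
Hence
\[
\E[N\mid S\text{ is fixed}]\le1+\sum_{m\ge1}(e/6)^m\le2 .
\]
It follows that $(\E N)^2\le\E N^2=\sum_S\Pr(S\text{ is fixed})\,\E[N\mid S\text{ is fixed}]\le2\,\E N$, so $\E N\le2$.
\end{proof}

The second lemma takes the place of the Bernstein condition.
Its point is that $H$ enters the right-hand side only with a minus sign.

\begin{lemma}[Comparison]\label{lem:compare}
Let $f\colon\cX^n\to\R$ be $1$-stable, and let $H=\sum_jh(X_j)$, where $h$ is bounded and $\E_xh(x)=0$.
Then
\[
\big(\E e^{f/24}\big)^{24}\le\E e^{f-H}\cdot\E e^{-H}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(u)=e^u-1-u$.
We have $u^2/3\le\Phi(u)\le u^2$ on $[-1,1]$.
As $\Phi$ is monotone on each side of $0$, also $\Phi(u)\ge\min(u^2,1)/3$ on $\R$.

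Suppose first that $n=1$.
Adding a constant to $f$ multiplies both sides by the same factor, so assume $\E f=0$.
Then $|f|\le1$ and $v:=\E f^2\le1$.
At every point, one of $f-h$ and $-h$ has absolute value at least $|f|/2$, so $\Phi(f-h)+\Phi(-h)\ge f^2/12$.
Thus
\[
\E e^{f-h}\,\E e^{-h}=\big(1+\E\Phi(f-h)\big)\big(1+\E\Phi(-h)\big)\ge1+\frac v{12},
\]
whereas $(\E e^{f/24})^{24}\le(1+v/24^2)^{24}\le e^{v/24}\le1+v/12$.

For $n>1$, let $M=\E_xe^{-h(x)}$ and $f_1(X_2,\dots,X_n)=\log\E_{X_1}e^{f(X)-h(X_1)}$, which is again $1$-stable.
Apply the case $n=1$ in the variable $X_1$, and then the induction hypothesis to $f_1$:
\[
\big(\E e^{f/24}\big)^{24}\le M\big(\E e^{f_1/24}\big)^{24}\le M^n\,\E e^{f_1-\sum_{j\ge2}h(X_j)}=\E e^{-H}\cdot\E e^{f-H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\beta>0$, since the case $\beta=0$ follows by letting $\beta\downarrow0$.
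Define
\[
g(X,x)=\frac{R(X)-\ell(X,x)}{48n\beta},\qquad \bar g(x)=\E_Xg(X,x),\qquad\psi=g-\bar g .
\]
The function $\psi$ has mean zero in each of its two arguments and is $\frac1{24n}$-stable in the first.
In particular $|\psi|\le\frac1{24}$, so Lemma~\ref{lem:product} applies.
Write $\psi_j=\psi(X,X_j)$.

Let $X^{(j)}$ be $X$ with its $j$th entry redrawn, and let $V=\psi(X^{(j)},X_j)$.
By stability, $n\psi_j^2\le2nV^2+\frac1{288}$.
Given $X_j$, Fact~\ref{fact:mcd} yields $\Pr(2nV^2>t)\le2e^{-576t}$.
Integrating this tail gives $\E e^{n\psi_j^2}\le e^{1/288}(1+\frac2{575})\le2$, and so $\E e^{\sum_j\psi_j^2}\le\frac1n\sum_j\E e^{n\psi_j^2}\le2$ by convexity.
By \eqref{eq:log}, Cauchy--Schwarz and Lemma~\ref{lem:product},
\begin{equation}\label{eq:cs}
\E e^{\frac12\sum_j\psi_j}\le\Big(\E\prod_j(1+\psi_j)\Big)^{1/2}\Big(\E e^{\sum_j\psi_j^2}\Big)^{1/2}\le2 .
\end{equation}

Now take $f=R/(96\beta)$, which is $1$-stable, and $H=\frac12\sum_j\bar g(X_j)$.
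Then
\[
f-H=\frac{\hat R}{96\beta}+\frac12\sum_j\psi_j ,
\]
so $\hat R\le\epsilon$ and \eqref{eq:cs} give $\E e^{f-H}\le2e^{\epsilon/(96\beta)}$.
Because $f\ge0$, the same bound holds for $\E e^{-H}$.
Lemma~\ref{lem:compare} therefore gives
\[
\E\exp\Big(\frac{R-2\epsilon}{24\cdot96\,\beta}\Big)\le4^{1/24}\le2,
\]
and Markov's inequality finishes the proof.
\end{proof}

\section{Fast Weak Gap Bounds for Games}\label{sec:games}

To apply Theorem~\ref{thm:general}, we need the weak gap to be nonnegative and to be the mean of a Lipschitz loss.
Both facts come from the optimality of best responses.

\begin{lemma}\label{lem:game}
Under Assumptions~\ref{as:game} and~\ref{as:samples}, we have $W(z)\ge\mu\norm{z-w^*(z)}^2$, and the map $z\mapsto\inner{\Xi(z,x)}{z-w^*(z)}$ is $2G$-Lipschitz for every $x$.
\end{lemma}

\begin{proof}
Let $w=w^*(z)$ and $w'=w^*(z')$.
Optimality says that $\inner{F_i(w_i,z_{-i})}{u-w_i}\ge0$ for all $u\in\cZ_i$, and likewise for $w'$ and $z'$.
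Taking $u=z_i$ gives
\[
W(z)\ge\sum_i\inner{F_i(z)-F_i(w_i,z_{-i})}{z_i-w_i}\ge\sum_i\mu_i\norm{z_i-w_i}^2,
\]
which proves the first claim.
Testing the condition for $w_i$ at $w_i'$, and the condition for $w_i'$ at $w_i$, gives
\begin{align*}
\mu_i\norm{w_i-w_i'}^2&\le\inner{F_i(w_i,z_{-i})-F_i(w_i',z_{-i})}{w_i-w_i'}\\
&\le\inner{F_i(w_i',z'_{-i})-F_i(w_i',z_{-i})}{w_i-w_i'}\le L_i\norm{z-z'}\norm{w_i-w_i'}.
\end{align*}
So $z-w^*(z)$ is $(1+\sum_iL_i/\mu_i)$-Lipschitz, and its norm is at most $D$.
Its inner product with $\Xi(z,x)$ thus has Lipschitz constant at most $LD+K(1+\sum_iL_i/\mu_i)\le2G$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:game} and~\ref{as:samples}, let $A\colon\cX^n\to\cZ$ be a $\gamma$-stable algorithm with $\hat W_X(A(X))\le\epsilon$ almost surely.
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
W(A(X))\le2\epsilon+4608\,\Big(DL+K\sum_{i=1}^k\frac{L_i}{\mu_i}\Big)\gamma\log\frac2\delta .
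\]
In particular, \eqref{eq:target} holds with an absolute constant.
\end{theorem}

\begin{proof}
Let $\ell(X,x)=\inner{\Xi(A(X),x)}{A(X)-w^*(A(X))}$, so that $|\ell|\le KD$, $R(X)=W(A(X))$ and $\hat R(X)=\hat W_X(A(X))$.
By Lemma~\ref{lem:game}, $R\ge0$ and $\ell(\cdot,x)$ is $2G\gamma$-stable.
Apply Theorem~\ref{thm:general}.
\end{proof}

This completes the proof of \eqref{eq:target}.
The argument also covers the $\ell_1$ norm, which \citet{zcj24} use on simplices.
Indeed, the bound $W\ge0$ and the Lipschitz estimate need only that $|\inner ab|\le\norm a\norm b$ and that deleting coordinates does not increase the norm.
For the same loss, and with no condition on the training error, $\E R(X)=\E\ell(X^{(j)},X_j)\le\E\ell(X,X_j)+2G\gamma$.
Averaging over $j$ gives their Theorem~4.1.

As an example, consider the solution of the empirical VI, which is the limit of projected gradient descent on $\hat F_X$ with a small step size.

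\begin{corollary}
Suppose in addition that every $\Xi(\cdot,x)$ is $\mu$-strongly monotone, and let $A(X)$ solve \eqref{eq:vi} for the operator $\hat F_X$.
With probability at least $1-\delta$, the potential gap of $A(X)$ is $O\big(\frac{GK}{\mu n}\log\frac2\delta\big)$.
\end{corollary}

\begin{proof}
Testing the empirical VI at $w^*(A(X))$ shows that $\hat W_X(A(X))\le0$.
If $X$ and $X'$ differ in one entry and have solutions $z$ and $z'$, then
\[
\mu\norm{z-z'}^2\le\langle\hat F_X(z)-\hat F_X(z'),z-z'\rangle\le\langle\hat F_{X'}(z')-\hat F_X(z'),z-z'\rangle\le\tfrac{2K}n\norm{z-z'}.
\]
So Theorem~\ref{thm:main} applies with $\epsilon=0$ and $\gamma=2K/(\mu n)$.
\end{proof}

One may also want a bound in terms of the training error on the observed dataset, with no guarantee on other datasets.
For this, Lemmas~\ref{lem:product} and~\ref{lem:game} alone suffice.

\begin{theorem}\label{thm:observed}
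Under Assumptions~\ref{as:game} and~\ref{as:samples}, every $\gamma$-stable algorithm $A$ satisfies, with probability at least $1-\delta$,
\[
W(A(X))\le2\,\hat W_X(A(X))+\Big(192\,G\gamma+\frac{16K^2}{\mu n}\Big)\log\frac2\delta .
\]
\end{theorem}

\begin{proof}
Keep $\ell$, $R$ and $\hat R$ from the proof of Theorem~\ref{thm:main}, and let $\rho=\norm{A(X)-w^*(A(X))}$.
Then $|R-\ell|\le2K\rho$ and $\mu\rho^2\le R\le K\rho$.
Hence $|R-\ell|\le2K^2/\mu$ and $(R-\ell)^2\le4K^2R/\mu$.
With $1/\lambda=96nG\gamma+8K^2/\mu$, the function $\psi=\lambda(R-\ell)$ meets the hypotheses of Lemma~\ref{lem:product}, and $\psi^2\le\lambda R/2$.
That lemma and \eqref{eq:log} give $\E e^{n\lambda(R/2-\hat R)}\le2$.
Apply Markov's inequality.
\end{proof}

Since $K\le G$, this gives \eqref{eq:target} with the observed training error in place of $\epsilon$, up to a factor $1/\mu$ in the $1/n$ term.
Appendix~\ref{app:scale} shows that the factor cannot be omitted in this version.

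\section{Discussion}

The proof of Theorem~\ref{thm:main} uses strong monotonicity only to make best responses Lipschitz and the weak gap nonnegative.
The probabilistic part therefore applies elsewhere.
For instance, take a bounded loss whose risk has a minimizer, and a $\beta$-uniformly stable algorithm that always minimizes the empirical risk to within $\epsilon$.
Theorem~\ref{thm:general}, applied to the excess loss, bounds its excess risk by $2\epsilon+O(\beta\log(2/\delta))$ without the Bernstein condition of \citet{kz21}.
Unlike their theorem, it needs a deterministic bound on the optimization error.
We have not tried to optimize the numerical constants or the dependence on the condition numbers $L_i/\mu_i$.

\appendix

\section{Additional Results}

The proofs in Sections~\ref{sec:general} and~\ref{sec:games} do not depend on this appendix.

\subsection{The ordinary gap function}\label{app:gap}

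Let $\Gap_F(z)=\max_{w\in\cZ}\inner{F(z)}{z-w}$, and let
\[
\Delta=\E\big[\Gap_F(A(X))-\Gap_{\hat F_X}(A(X))\big].
\]
\citet[Theorem~3.1]{zcj24} state that $\Delta=O(Kr+(LD+K)\gamma\log N_r)$, where $N_r$ is the $r$-covering number of $\cZ$.
Their Theorem~3.2 states that $\Delta=O((L+K)\gamma\log d)$ on a $d$-dimensional simplex.
For a fixed problem with $\gamma=O(1/n)$, both bounds are $O(n^{-1}\log n)$; in the first, take $r=1/n$.

\paragraph{A counterexample.}
Let $\cZ$ be the probability simplex in $\R^3$, with vertices $e_1,e_2,e_3$ and center $u$.
Let $x$ be a uniformly random vertex and $\Xi(z,x)=z-x$.
Then $F(z)=z-u$ has a zero in $\cZ$, and $L=\mu=1$.
The sample mean $p=A(X)$ is $(\sqrt2/n)$-stable and has $\hat F_X(p)=0$, so its empirical gap is zero.
Its true gap is nonnegative and satisfies
\[
\Gap_F(p)\ge\inner{p-u}{p-e_1}=\norm{p-u}^2+\tfrac13-p_1 .
\]
Since $np_1$ is binomial with parameters $n$ and $\frac13$, the central limit theorem gives $\Delta\ge\E(\frac13-p_1)_+=\Omega(n^{-1/2})$.
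This contradicts both statements.
Their proof applies a symmetrization identity inside a maximum over $w$, although the identity holds only in expectation for each fixed $w$.

Adding a term of order $n^{-1/2}$ repairs the bound.

\begin{theorem}
Let $\cZ$ be compact and convex with diameter $D$, let Assumption~\ref{as:samples} hold, and let $A$ be $\gamma$-stable.
For $r>0$ and $t=\log(2N_r)$,
\[
\Delta\le Kr+48(LD+K)\gamma t+9KD\sqrt{t/n}.
\]
\end{theorem}

\begin{proof}
As $\Delta\le KD$, we may assume $t\le n$ and $KD>0$.
For $w$ in a smallest $r$-cover contained in $\cZ$, put
\[
g_w(X,x)=\inner{F(A(X))-\Xi(A(X),x)}{A(X)-w},\qquad Q_w=\frac1n\sum_jg_w(X,X_j).
\]
Then $\Delta\le Kr+\E\max_wQ_w$.
Each $g_w$ is centered in $x$, bounded by $2KD$, and $2(LD+K)\gamma$-stable in $X$.
With $1/\lambda=48n(LD+K)\gamma+8KD\sqrt{n/t}$, Lemma~\ref{lem:product} applies to $\lambda g_w$, and \eqref{eq:log} gives $\E e^{n\lambda Q_w}\le2e^{4n\lambda^2K^2D^2}$.
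Summing over $w$ and using Jensen's inequality, we get $\E\max_wQ_w\le t/(n\lambda)+4\lambda K^2D^2$, which implies the claim.
\end{proof}

\subsection{The $1/n$ term in Theorem~\ref{thm:observed}}\label{app:scale}

Take one player, $\cZ=[-1,1]$, a uniform sign $x$, and $\Xi(z,x)=c(z-x)$ with $c>0$.
Then $L=\mu=c$, $K=2c$, $G=4c$ and $w^*\equiv0$.
The constant algorithm $A\equiv n^{-1/2}$ has $\gamma=0$ and weak gap $c/n=K^2/(4\mu n)$.
Its empirical weak gap is at most $0$ whenever $\frac1n\sum_jX_j\ge n^{-1/2}$, an event of probability greater than $0.15$ for large $n$.
So at $\delta=0.1$, a bound that uses only the observed training error needs a term of order $K^2/(\mu n)$ in this example.
No absolute multiple of $G^2/n=16c^2/n$ suffices as $c\to0$.

\end{document}
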